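# The Price of Universality in Wyner–Ziv Coding with Distortion Constrained Side-Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Wyner–Ziv coding of a known i.i.d. source when the encoder knows only a distortion constraint on the side-information. Alphabets are finite, the target distortion $D$ is positive, and the encoder may be stochastic. Suppose that, under the maximum distortion constraint, every memoryless channel of the class could be served at rate $rH(X)$ if it were known. We show that one code serves the whole class at rate $(\frac12+o(1))\,r\ln^2(1/r)\,H(X)$ as $r\to0$, uniformly over all alphabets and distortion measures. In the worst case the constant $\frac12$ is optimal, while the previously known upper bound is of order $\sqrt r\,H(X)$. An analogous result, with $d_{\max}/D$ inside the logarithm, holds for a positive average distortion constraint. The extremal examples disprove the two-decoder conjecture of Watanabe and Kuzuoka. When some worst channel has no two rows with disjoint supports, we also show that universality is free only if a single test channel achieves it. The same argument settles their open problem on two Z-channels.

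## I. Introduction

The rate-distortion function of Wyner and Ziv [1] is attained by an encoder designed for the channel that produces the side-information. This paper determines how much rate can be lost when the channel is known only to meet a distortion constraint.

The model is due to Watanabe and Kuzuoka [2]. A receiver holds an approximate copy of the source, of distortion at most $E$, and asks for a copy of distortion $D$. The sender has no idea how the first copy was made. The least rate that always suffices is $R_m(D|E)$ if the guarantee $E$ holds with high probability, and $R_a(D|E)$ if it holds on average.

A lower bound $\underline R_m$ on $R_m$ is the rate needed for the worst memoryless channel when the encoder is told the channel. An upper bound $\overline R_m$ comes from using one test channel for the whole class. Both bounds, and a sufficient condition for them to agree, are in [2]. They can differ because the channel that is worst for binning need not be worst for estimation. It was left open where the truth lies between them.

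Write $\underline R_m=rH(X)$. Our main result is that the largest possible value of $R_m/\underline R_m$ is of size $(\frac12+o(1))\ln^2(1/r)$ as $r\to0$. The code that attains this has many layers. Layering is necessary, since $\overline R_m/\underline R_m$ can be of order $r^{-1/2}$. For the average constraint we prove a similar result, and we show that no fixed number of decoders suffices in the Heegard–Berger lower bound of [2]. Two had been conjectured to suffice. Finally, under an overlap condition on a worst channel, we show that $R_m=\underline R_m$ if and only if $\overline R_m=\underline R_m$.

We do not give a formula for $R_m$ or $R_a$ on each instance. Sharpness refers to the worst instance, and our extremal instances have large alphabets and specially designed distortion measures.

We next describe related work. Bounds like those of [2] were obtained for arbitrarily varying remote sources in [4]. Section III of that paper also asserts that they meet when only the side-information is jammed. The channels of Section IV-A below are a counterexample to that assertion. For squared error, constant additive gaps are known in related problems [5], [6]. Our bounds are multiplicative and need no structure on the distortion measures.

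Several of our tools have precedents. A minimax theorem is applied to a weighted sum of cost and error by Vereshchagin [7] and Braverman [8]. Used with one weight, that argument gives the $\sqrt r$ bound of Proposition 2. Layered binning goes back to [3], [9], and is close to priority encoding [10]. Our layers grow multiplicatively, as the variables do in online covering algorithms [11]. Our converse is an adaptive form of the chain-rule bound for index coding [12]. Identity (9) is a form of the area theorem [13]. The passage from memoryless to arbitrary channels follows [14] and [2].

Section II gives the definitions and Section III states the results. Sections IV, V and VI contain the proofs of the three theorems.

## II. Preliminaries

### A. Notations

All alphabets are finite, and information is measured in bits. The source is i.i.d. with distribution $P_X$ of full support, and $H(X)>0$. The distortion measures $e(x,y)$ and $d(x,\hat x)$ are nonnegative, and each has a zero for every $x$. Their averages over $n$ positions are $e_n$ and $d_n$, and $d_{\max}=\max d$. For a channel $W$ from $\mathcal X$ to $\mathcal Y$, let $e(W)=\mathbb E[e(X,Y)]$ and $\mathcal W_1(E)=\{W:e(W)\le E\}$.

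A *test channel* $V$ is a channel from $\mathcal X$ to the set $\mathcal U$ of functions $\mathcal Y\to\hat{\mathcal X}$. Under the joint law $P_X(x)V(u|x)W(y|x)$, put
$$\phi(V,W)=I(U;X|Y),\qquad d(V,W)=\mathbb E[d(X,U(Y))].$$
The function $\phi$ is continuous, convex in $V$ and concave in $W$. The Wyner–Ziv function is
$$R_{WZ}(D|W)=\min\{\phi(V,W):d(V,W)\le D\}.$$
It is convex and continuous in $D$. For $D>0$ it is also continuous in $W$ [2, Appendix].

### B. Problem Formulation

An *instance* is a tuple $(P_X,e,d,D,E)$ with $0<D\le d_{\max}$ and $E\ge0$. A possibly stochastic encoder maps $X^n$ to a message $M$. The decoder sees $M$ and the output $Y^n$ of an arbitrary channel with input $X^n$.

The *maximum class* consists of the channels with $e_n(X^n,Y^n)\le E$ almost surely. The *average class* consists of those with $\mathbb E[e_n(X^n,Y^n)]\le E$. A rate $R$ is achievable for a class if, for every $\delta>0$ and all large $n$, some code of rate at most $R+\delta$ has expected distortion at most $D+\delta$ on every channel of the class. The least achievable rates are $R_m$ and $R_a$. We omit the argument $(D|E)$.

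In [2] the maximum constraint may fail with vanishing probability. This gives the same $R_m$. Indeed, replacing $Y^n$ by a zero-distortion sequence on the event $\{e_n>E\}$ changes the distortion of any code by at most $d_{\max}\Pr\{e_n>E\}$.

The bounds of [2] are $\underline R_m\le R_m\le\overline R_m$, where
$$\underline R_m=\max_{W\in\mathcal W_1(E)}R_{WZ}(D|W),\qquad \overline R_m=\min_{V\in\mathcal V(E,D)}\ \max_{W\in\mathcal W_1(E)}\phi(V,W).$$
Here $\mathcal V(E,D)$ is the set of $V$ with $d(V,W)\le D$ for all $W\in\mathcal W_1(E)$.

### C. Heegard–Berger Problem

Let $R_{HB}(D_1,\dots,D_\nu|W_1,\dots,W_\nu)$ be the least rate of one message from which decoder $i$, observing the memoryless channel $W_i$, reaches distortion $D_i$ for each $i$ [3]. Define
$$R_a^{(\nu)}=\sup_{\lambda,W_i:\ \sum\lambda_ie(W_i)\le E}\ \ \inf_{D_i:\ \sum\lambda_iD_i\le D}R_{HB}(D_1,\dots,D_\nu|W_1,\dots,W_\nu),$$
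where $\lambda$ is a probability vector. Watanabe and Kuzuoka showed that $R_a\ge R_a^{(\nu)}$, and conjectured that $R_a^{(\nu)}=R_a^{(2)}$ for all $\nu\ge2$.

Let $\underline R_a$ be defined as $R_a^{(2)}$, but with $\max_iR_{WZ}(D_i|W_i)$ in place of $R_{HB}$. This is a single-letter quantity, and
$$\underline R_m\le\underline R_a\le R_a^{(2)}\le R_a .$$

## III. Main Result

### A. Statements of General Results

In Section IV-B we define a function $\Gamma$ on $[0,\infty)$ that does not depend on the instance and satisfies
$$\Gamma(L)\le1.4\,(L+3)^2,\qquad \limsup_{L\to\infty}\frac{\Gamma(L)}{L^2}\le\frac12. \tag{1}$$

**Theorem 1.** Let $0<r\le1$. Every instance with $\underline R_m\le rH(X)$ satisfies
$$R_m\le rH(X)\,\Gamma\big(\ln\tfrac1r\big).$$
Conversely, for all small $r$ there is an instance with $\underline R_m\le rH(X)$ and
$$R_m\ge\big(\tfrac12-o(1)\big)\,rH(X)\ln^2\tfrac1r\qquad(r\to0).$$

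*Proof:* See Section IV. ∎

*Remark.* If a relative excess $\epsilon\in(0,1]$ in distortion is tolerated, the entropy drops out. The same proof gives
$$R_m((1+\epsilon)D|E)\le\Gamma\big(\ln\tfrac1\epsilon\big)\,\underline R_m(D|E).$$

One test channel can be much worse.

**Proposition 2.** Let $0<r\le1$. Every instance with $\underline R_m\le rH(X)$ satisfies $\overline R_m\le2\sqrt r\,H(X)$. Some such instance satisfies $\overline R_m\ge\sqrt r\,H(X)/20$.

*Proof:* See Appendix B. ∎

Hence both $R_m/\underline R_m$ and $\overline R_m/R_m$ are unbounded. We turn to the average class.

**Theorem 3.** Let $0<r\le1$. Every instance with $E>0$ and $\underline R_a\le rH(X)$ satisfies
$$R_a\le rH(X)\,\Gamma\Big(\ln\frac{d_{\max}}{rD}\Big).$$
Conversely, for all small $r$ there is an instance with $E>0$, $d_{\max}\le2D$ and $\underline R_a\le rH(X)$, such that $R_a^{(\nu)}\le\nu\,rH(X)$ for every $\nu$ and
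$$R_a\ge\sup_\nu R_a^{(\nu)}\ge\big(\tfrac12-o(1)\big)\,rH(X)\ln^2\tfrac1r .$$

*Proof:* See Section V. ∎

In particular the conjecture of [2] is false. It remains false if two is replaced by any fixed number of decoders.

### B. Discussion on Universality

We now ask when universality costs nothing. Call a channel *overlapping* if every two inputs have a common output of positive probability.

**Theorem 4.** Suppose that the maximum defining $\underline R_m$ is attained by an overlapping channel. Then $R_m=\underline R_m$ if and only if $\overline R_m=\underline R_m$.

*Proof:* See Section VI. ∎

For such instances, if the two bounds of [2] differ, then no code of any kind attains the lower one.

### C. Binary Hamming Example

Let $X$ be a uniform bit and $d$ the Hamming distortion. Let $W_1$ turn $0$ into $1$ with probability $2E$ and leave $1$ unchanged. Let $W_2$ be its mirror image. Watanabe and Kuzuoka asked whether one code can be optimal for both. The method of Theorem 4 shows that it cannot.

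**Proposition 5.** If $0<D<E<\frac12$, then $R_{HB}(D,D|W_1,W_2)>R_{WZ}(D|W_1)=R_{WZ}(D|W_2)$.

*Proof:* See Section VI-C. ∎

## IV. Proof of Theorem 1

### A. Proof of Converse Part

#### 1) The instance

Fix an integer $q\ge4$ and put $h=1/q$. Asymptotic notation refers to $r\to0$ with $h$ fixed. Let $J$ be the largest integer with $5J^4(1+h)^J\le1/r$. Since $\ln(1+h)\le h$,
$$hJ\ge(1-o(1))\ln(1/r). \tag{2}$$
Put
$$a_j=(1+h)^j,\quad b_0=0,\quad b_j=a_j-a_{j-1},\quad \varepsilon=1/a_J,\quad s=q^J,\quad R=(1+2h)s.$$

A source letter consists of independent uniform bit strings:

- a *block* $B_i$ of $sb_i$ bits, for $1\le i\le J$;
- a *key* $K_{i,l}$ of $\kappa=4J^2a_Js$ bits, for $1\le i\le J$ and $0\le l\le i$.

Their total length is at most $5J^4a_Js\le R/r$. We append dummy bits so that $H(X)=\lceil R/r\rceil$.

A *mode* is a vector $\ell=(\ell_1,\dots,\ell_J)$ with $0\le\ell_i\le i$. The observation $g_\ell(x)$ consists of $\ell$, the keys $K_{i,\ell_i}$, and each block $B_i$ with its first $sb_{\ell_i}$ bits removed. Let $\mathcal Y$ be the set of all observations. Put $e(x,y)=0$ if $y=g_\ell(x)$ for some $\ell$, and $e(x,y)=1$ otherwise. Write
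$$p_j(\ell)=\sum_{i=1}^jb_{\ell_i}\le a_j-1 .$$

There are two kinds of reproduction letters.

- A *claim* of mode $\ell$ and level $j\in\{0,\dots,J\}$ lists values for all the keys $K_{i,\ell_i}$ and for $B_1,\dots,B_j$. If every value is right, its distortion is $1+(1-p_j(\ell))/a_j\in(0,2]$. Otherwise its distortion is $2$.
- A guess of the whole source letter has distortion $0$ if it is right and $2$ otherwise.

The keys prevent the decoder from claiming a mode that it has not observed.

#### 2) Rate for a known channel

**Lemma 6.** If $e(W)=0$, then $R_{WZ}(1+\varepsilon|W)\le(1+h)s$.

*Proof:* Let $\bar p_j$ be the mean of $p_j(\ell)$ under $W$. Consider the test channel that conveys $B_1,\dots,B_j$ and makes the level-$j$ claim in the observed mode. Its rate is at most $H(B_1,\dots,B_j|Y)\le s\bar p_j$, and its distortion is $1+(1-\bar p_j)/a_j$.

If $\bar p_J\le1$, use level $J$. Otherwise $\bar p_j\le1<\bar p_{j+1}$ for some $j\ge0$. Mix levels $j$ and $j+1$ with weights $1-t$ and $t$, where
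$$t(\bar p_{j+1}-1)=(1+h)(1-t)(1-\bar p_j).$$
The distortion is then $1$, and the rate is at most $s[1+h(1-t)(1-\bar p_j)]\le(1+h)s$. ∎

By continuity and compactness, there is $\gamma>0$ such that
$$e(W)\le\gamma\ \Longrightarrow\ R_{WZ}(1+\varepsilon|W)\le R. \tag{3}$$
We set $E=\gamma\varepsilon$ and $D=1+2\varepsilon$. Then $\underline R_m\le R\le rH(X)$.

#### 3) Rate of a universal code

**Lemma 7.** Suppose that a code of any length has distortion at most $1+3\varepsilon$ on each of the deterministic channels $g_\ell$. A separate decoder is allowed for each $\ell$. Then its rate is at least
$$R_0=\big(\tfrac12-o(1)\big)\frac{1-2h}{1+h}\,h^2J^2s,$$
where the $o(1)$ term does not depend on the code.

*Proof:* We may assume that the rate is at most $J^2s$. All probabilities below are averaged over positions.

Fix $\ell$. A right guess of the whole letter, or a right claim of another mode, contains a key that $g_\ell$ does not reveal. By Lemma 10 in Appendix A, this has probability at most $(J^2s+1)/\kappa\le\varepsilon/2$.

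For $j\ge1$, let $\omega_j$ be the probability of a right claim of mode $\ell$ and level $j$. Put $\omega_0=1-\sum_{j\ge1}\omega_j$ and $\theta_i(\ell)=\sum_{j\ge i}\omega_j$. The outcomes counted in $\omega_0$ have distortion $2$, except on an event of probability at most $\varepsilon/2$. Hence $\sum_j\omega_j(1-p_j(\ell))/a_j\le4\varepsilon$. Expanding $p_j$ and using $a_j\ge a_i$ for $j\ge i$, we obtain
$$\sum_{j=0}^J\frac{\omega_j}{a_j}\le4\varepsilon+\sum_{i=1}^J\frac{b_{\ell_i}\theta_i(\ell)}{a_i}. \tag{4}$$

We now walk through the modes in an order that depends on the code. Put $c=h(1-2h)$ and start at $\ell=(1,2,\dots,J)$. A step decreases one coordinate $\ell_i\ge1$ by one, and is allowed in two cases:

- a *free step*, if $b_{\ell_i}\le1$;
- a *paid step*, if $b_{\ell_i}>1$ and $b_{\ell_i}\theta_i(\ell)\ge c$.

Take steps until none is allowed.

At the final mode, $b_{\ell_i}\theta_i<c$ for every $i$, and $\theta_i<h$ whenever $\ell_i\ge1$. Let $k\ge0$ be the largest index with $\theta_k\ge h$. Since $\theta_i$ is nonincreasing in $i$, we have $\ell_i=0$ for $i\le k$. Also $\sum_{j\le k}\omega_j\ge1-h$. So (4) gives
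$$\frac{1-h}{a_k}\le4\varepsilon+c\sum_{i>k}\frac1{a_i}\le\frac4{a_J}+\frac{1-2h}{a_k}.$$
Thus $a_J/a_k\le4/h$, and $k\ge J-O(1)$. Each coordinate $i\le k$ has taken $i$ steps, of which $O(1)$ were free. The walk therefore contains at least $J^2/2-O(J)$ paid steps.

Let $S_\ell$ consist of all keys and of all block bits visible in mode $\ell$, at all $n$ positions. A paid step from $\ell$ has $\ell_i\ge2$, so it uncovers a string $Z$ of $sb_{\ell_i}h/(1+h)$ bits at each position. The decoder for mode $\ell$ is a function of $(M,S_\ell)$, and it produces $Z$ with probability at least $\theta_i(\ell)$. By Lemma 10,
$$I(M;Z^n|S_\ell)\ge n\Big(\frac{sch}{1+h}-1\Big).$$
Each step adds the uncovered bits to $S_\ell$. By the chain rule, these terms sum to at most $H(M)$. Since $s\to\infty$, the lemma follows. ∎

The channels $g_\ell$ belong to the maximum class, so $R_m\ge R_0$. By (2),
$$R_0\ge\big(\tfrac12-o(1)\big)\frac{1-2h}{(1+h)(1+2h)}\,rH(X)\ln^2\tfrac1r .$$
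Letting $h\to0$ slowly enough as $r\to0$ proves the converse part. ∎

### B. Proof of Direct Part

We first construct a code with common randomness for memoryless channels. We then extend it to arbitrary channels and remove the common randomness. For use in Section V, the target distortion may depend on the channel.

#### 1) Code for i.i.d. channels

**Lemma 8.** There is a function $G$ such that $\Gamma=G+1$ satisfies (1) and the following holds. Let $\mathcal C$ be a compact convex set of channels, let $R,T>0$, and let $\tau:\mathcal C\to[0,T]$ be affine. Suppose that $R_{WZ}(\tau(W)|W)\le R$ for all $W\in\mathcal C$. Then for all $L\ge0$ and $\delta>0$, there is a code with common randomness and rate at most $RG(L)+\delta$ whose distortion on every memoryless $W\in\mathcal C$ is at most $\tau(W)+T\exp(-L)+\delta$.

*Proof:* **Test channels.** Fix $h>0$, and now put $a_j=\exp(jh)$ and $\rho=\exp(-h)$. The function
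$$\frac{\phi(V,W)}R+a_j\,\frac{d(V,W)-\tau(W)}T$$
is convex in $V$ and concave in $W$. By hypothesis, its minimum over $V$ is at most $1$ for each $W\in\mathcal C$. By the minimax theorem, some $V_j$ makes it at most $1$ for all $W\in\mathcal C$.

Write $p_j=\phi(V_j,W)/R\ge0$ and $\xi_j=(d(V_j,W)-\tau(W))/T\ge-1$. Then for all $j\ge0$ and $W\in\mathcal C$,
$$\xi_j\le\frac{1-p_j}{a_j},\qquad p_j\le1+a_j\le2a_j. \tag{5}$$
So a channel for which $V_j$ is expensive also gains much from $V_j$, and needs it on only a few positions. The code is built on this fact.

**States and moves.** Identify the positions with the interval $(0,1]$. A *state* is a sequence $1=\theta_0\ge\theta_1\ge\cdots\ge0$ with finitely many nonzero terms. In this state the decoder holds a $V_j$-description of the source on $(0,\theta_j]$ and uses it on $(\theta_{j+1},\theta_j]$. Its normalized excess distortion is
$$\xi(\theta,W)=\sum_j(\theta_j-\theta_{j+1})\xi_j .$$

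A *move* goes from $\theta$ to a state $\theta'\ge\theta$. Its *load* under $W$ is $\sum_j(\theta_j'-\theta_j)p_j$. A number $c\ge0$ is a *price* for the move if it bounds the load for every $W\in\mathcal C$ with $\xi(\theta,W)>0$. The first move starts from the zero sequence, and its price must bound the load for all $W\in\mathcal C$.

**The schedule.** Fix integers $w\ge1$ and $k_0\ge0$. Put $J=\max\{k_0+1,\lceil L/h\rceil\}$ and
$$\sigma=\sum_{l=1}^w\rho^l,\qquad A_k=\frac{h(k+w)}\sigma,\qquad f_j(k)=\sum_{l=1}^{j-k}A_{j-l}\,\rho^l .$$
For $k=k_0,\dots,J-1$, stage $k$ runs through the states $\theta(k,t)$, $t=0,\frac1N,\dots,1$, given by
$$\theta_j(k,t)=\begin{cases}1,&j\le k,\\ \exp\big(-f_j(k)+tA_k\rho^{j-k}\big),&k<j\le k+w,\\ 0,&j>k+w.\end{cases}$$
The exponent moves linearly from $-f_j(k)$ to $-f_j(k+1)$.

Let $k<j<k+w$. Since $A_k$ is increasing, both $f_{j+1}(k)-f_j(k)$ and $f_{j+1}(k+1)-f_j(k+1)$ are at least $A_k\rho^w$. Hence these sequences are states, and
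$$\theta_{j+1}\le\eta\,\theta_j\quad(j>k),\qquad\text{where }\eta=\exp(-A_{k_0}\rho^w). \tag{6}$$
When $w=1$ we take $\eta=0$ instead, and (6) still holds.

**The prices.** By (5), the first move, to $\theta(k_0,0)$, has price $C_0=\sum_j2a_j\theta_j(k_0,0)$. This does not depend on $L$.

The move from $\theta(k-1,1)$ to $\theta(k,0)$ changes only the coordinate $j=k+w$. Its new value is at most $\exp(-A_k\sigma)=1/a_j$. By (5), this move has price $2$.

Consider a move within stage $k$, from a state $\theta$, and a channel with $\xi(\theta,W)>0$. The weights $\theta_j-\theta_{j+1}$ sum to one and vanish for $j<k$. So (5) gives
$$\sum_{j>k}(\theta_j-\theta_{j+1})\frac{p_j}{a_j}<\frac1{a_k}.$$
By (6), it follows that
$$\sum_{j>k}\theta_j\,p_j\,\rho^{j-k}\le\frac1{1-\eta}.$$
Convexity of the exponential gives $\theta'_j-\theta_j\le\theta_j\rho^{j-k}(\exp(A_k/N)-1)$ for $j>k$. The move therefore has price $(\exp(A_k/N)-1)/(1-\eta)$.

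As $N\to\infty$, the sum of all prices tends to at most
$$C_0+2(J-1)+\frac h{\sigma(1-\eta)}\sum_{k=0}^{J-1}(k+w). \tag{7}$$
Let $G(L)$ be the infimum of (7) over $h$, $w$ and $k_0$.

For $h=w=1$ and $k_0=0$ we have $C_0=4$ and $J\le L+1$. Then (7) is at most $2+2J+1.36\,J(J+1)$, which gives the first part of (1). For any fixed parameters, (7) is asymptotic to $L^2/(2h\sigma(1-\eta))$. Letting $k_0\to\infty$, then $w\to\infty$, and then $h\to0$ sends $h\sigma(1-\eta)$ to $1$. This gives the second part of (1).

**The code.** Fix a schedule whose total price is close to $G(L)$. The finitely many numbers $\theta_j$ occurring in it cut $(0,1]$ into cells. Each move adds finitely many pairs $(C,j)$, where $C$ is a cell.

Let $n'$ be the block length and let $\zeta>0$ be small. For each pair $(C,j)$, draw a random codebook for $V_j$ of length $n'|C|$ and rate $I(U;X)+\zeta$. The encoder picks a codeword jointly typical with the source on $C$. For each move, of price $c$, it sends a random bin index of the tuple of codeword indices in that move, at rate $Rc+\sqrt\zeta$. It also sends $\lceil\sqrt{n'}\rceil$ further source letters uncoded.

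From the uncoded letters the decoder forms an estimate $\hat W\in\mathcal C$. It selects the first state with $\xi(\theta,\hat W)\le0$, or the last state if there is none. The last state has $\theta_J=1$. So by (5), the selected state satisfies $\xi(\theta,\hat W)\le1/a_J\le\exp(-L)$ in either case. The decoder decodes only the moves leading to this state. Under $\hat W$, each of them has load at most its price.

For each pair $(C,j)$ in such a move, the decoder lists the codewords that are jointly typical with its side-information under $P_XV_j\hat W$. Take the typicality tolerances small in terms of $\zeta$. By the standard type estimates [16], the following hold with probability tending to one, uniformly in $W\in\mathcal C$:

- the encoder finds typical codewords, and $\hat W$ is within the tolerance of $W$;
- each list contains the encoder's codeword, because the side-information is generated memorylessly from the source;
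- each list has size at most $2^{n'|C|(\phi(V_j,\hat W)+3\zeta)}$, by Markov's inequality, because the codebook is independent of the side-information and of $\hat W$.

The product of the lists for a move then has size at most $2^{n'(Rc+O(\zeta))}$. For small $\zeta$, the bin index identifies the right tuple with probability tending to one. The decoder outputs $u(y)$ from the $V_j$-codeword on $(\theta_{j+1},\theta_j]$. Its distortion is $\tau(\hat W)+T\xi(\theta,\hat W)$ up to an arbitrarily small error. ∎

Now let $R=rH(X)$ and $T\ge D$, and take $L=\ln(T/(rD))$, so that $T\exp(-L)=rD$. Send a fraction $r$ of the letters by an almost lossless source code, and use Lemma 8 on the rest. This gives a code of some length $n'$ and rate at most $R\,\Gamma(L)+\delta$. Let $\Delta(Q)$ be its distortion when the pairs $(X_i,Y_i)$ are i.i.d. with law $Q$. Then
$$\Delta(P_XW)\le(1-r)(\tau(W)+rD)+\delta\qquad(W\in\mathcal C). \tag{8}$$
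The function $\Delta$ is a polynomial in $Q$, and so is continuous.

#### 2) Code for arbitrary channels

For $n\gg n'$, permute the positions uniformly at random and apply this code to consecutive blocks. Fix a pair $(x^n,y^n)$ of joint type $Q$. Each block is a sample without replacement, so its law is within $n'^2/n$ of $Q^{n'}$ in total variation. The expected distortion on $(x^n,y^n)$ is therefore at most $\Delta(Q)+o(1)$, uniformly in the pair.

#### 3) De-randomization

Draw $n^2$ independent copies of the common randomness, including the permutation. For a fixed pair, Hoeffding's inequality shows that the average distortion over the copies exceeds its mean by $\delta$ with probability at most $\exp(-2n^2\delta^2/d_{\max}^2)$. There are only $(|\mathcal X||\mathcal Y|)^n$ pairs, so one choice of the copies works for all of them. The encoder picks a copy at random and sends its index, at vanishing rate. For large $n$, the expected distortion on each pair is now at most $\Delta(Q)+2\delta$.

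For Theorem 1, take $\mathcal C=\mathcal W_1(E)$ and $\tau=T=D$. The right side of (8) is at most $D+\delta$. By compactness, $\Delta(Q)\le D+2\delta$ whenever $\mathbb E_Q[e]\le E$ and $Q_X$ is close enough to $P_X$. The type of $X^n$ converges to $P_X$, so the distortion is at most $D+5\delta$ on the whole maximum class for large $n$. This proves the direct part. Omitting the lossless fraction and taking $L=\ln(1/\epsilon)$ proves the remark after Theorem 1. ∎

## V. Proof of Theorem 3

### A. Proof of Converse Part

We use the instance of Section IV-A, which has $E=\gamma\varepsilon>0$ and $d_{\max}=2\le2D$.

Suppose that $\sum\lambda_ie(W_i)\le E$. The channels with $e(W_i)>\gamma$ have total weight at most $\varepsilon$. Assign them $D_i=2$, which needs no rate, and assign the others $D_i=1+\varepsilon$. Then $\sum\lambda_iD_i\le D$, and every $R_{WZ}(D_i|W_i)$ is at most $R$ by (3). Hence $\underline R_a\le R\le rH(X)$. Sending a separate Wyner–Ziv message to each decoder gives $R_a^{(\nu)}\le\nu R$.

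Now take one decoder for each mode, and fix $0\le R'<R_0$. By time sharing, the distortion vectors $(D_\ell)$ with $R_{HB}\le R'$ form a convex set. By Lemma 7, this set is disjoint from the open orthant $\{D_\ell<1+3\varepsilon\text{ for all }\ell\}$. A separating hyperplane gives a probability vector $\lambda$ such that $\sum\lambda_\ell D_\ell\ge1+3\varepsilon>D$ on the set. Since every $g_\ell$ has $e(g_\ell)=0$, it follows that $R_a^{(\nu)}\ge R'$ when $\nu$ is the number of modes. Thus $\sup_\nu R_a^{(\nu)}\ge R_0$, and we conclude as in Section IV-A. ∎

### B. Proof of Direct Part

Put $R=rH(X)$ and $D_R(W)=\min\{d(V,W):\phi(V,W)\le R\}$. Since $\underline R_a\le R$,
$$\lambda e(W_1)+(1-\lambda)e(W_2)\le E\ \Longrightarrow\ \lambda D_R(W_1)+(1-\lambda)D_R(W_2)\le D .$$
In particular $D_R(W)\le D$ when $e(W)\le E$. When $e(W_1)<E<e(W_2)$, choosing $\lambda$ to give equality on the left yields
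$$\frac{D_R(W_2)-D}{e(W_2)-E}\le\frac{D-D_R(W_1)}{E-e(W_1)} .$$
Let $\mu\ge0$ be the infimum of the right side over $W_1$ with $e(W_1)<E$. It is finite because $E>0$. Then for every channel $W$,
$$0\le D_R(W)\le\tau(W):=D+\mu\,(e(W)-E).$$

Apply Section IV-B with this $\tau$, with $T=d_{\max}$, and with $\mathcal C=\{W:\tau(W)\le d_{\max}\}$. Outside $\mathcal C$ we have $\tau>d_{\max}$, so (8) holds there as well. By continuity,
$$\Delta(Q)\le(1-r)\big((1+r)D+\mu(\mathbb E_Q[e]-E)\big)+2\delta$$
whenever $Q_X$ is close enough to $P_X$.

Let $Q$ be the joint type of $(X^n,Y^n)$. For a channel of the average class, $\mathbb E_Q[e]=e_n(X^n,Y^n)$ has mean at most $E$. The event that $Q_X$ is far from $P_X$ has vanishing probability, whatever the channel. So the expected distortion is at most $D+5\delta$ for large $n$, uniformly over the class. ∎

## VI. Proof of Theorem 4

### A. Rigidity of Optimal Codes

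For any $U$ jointly distributed with $X$, let $Y$ be the output of $W$, with $U-X-Y$ a Markov chain. Write
$$\phi(U,W)=I(U;X|Y),\qquad d^*(U,W)=\min_f\mathbb E[d(X,f(U,Y))].$$
Then $\phi(U,W)\ge R_{WZ}(d^*(U,W)|W)$, and $d^*$ is concave in $W$. Both quantities are expectations of continuous functions of the posterior $P_{X|U}$. So every sequence of such variables has a subsequence along which both converge, for all $W$, to their values at a limit variable $U_\infty$. We write $U'\preceq U$ if $U'$ is a degraded version of $U$.

Given a code and a channel $A$, let $Z^n$ be the memoryless output of $A$. Let $I$ be a uniform position, put $X=X_I$, and define
$$U[A]=(I,M,(Z_i)_{i\ne I}),\qquad F(A)=\tfrac1nI(M;X^n|Z^n).$$
Thus $d^*(U[A],A)$ is at most the distortion of the code on $A$, and $F(A)$ is at most its rate. If $A'$ is degraded from $A$, then $U[A']\preceq U[A]$.

Let $(A,B)_t$ be the channel that uses $B$ with probability $t$, uses $A$ otherwise, and reports its choice. Then
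$$F((A,B)_t)-F(A)=\int_0^t\Big[\phi\big(U[(A,B)_u],B\big)-\phi\big(U[(A,B)_u],A\big)\Big]du. \tag{9}$$
To see this, give each position its own parameter $t_i$, and let $U_i=(M,(Z_k)_{k\ne i})$. Up to terms that do not depend on $t_i$, the quantity $nF$ equals $I(U_i;X_i|Z_i)=(1-t_i)\phi(U_i,A)+t_i\phi(U_i,B)$. Summing the partial derivatives gives (9).

Let $\mathrm{id}$ be the noiseless channel, and put $U^{A,s}=U[(A,\mathrm{id})_s]$.

**Lemma 9.** Let $A$ be overlapping and $R=R_{WZ}(D|A)$. Consider a sequence of codes of rate at most $R+o(1)$ with $d^*(U^{A,s},A)\le D+o(1)$ for each $s\in(0,1)$. Then $F(A)\to R$, and $\phi(U^{A,s},A)\to R$ for each $s\in(0,1)$. Moreover, there is a constant $C_A$ such that every $U'\preceq U^{A,s}$ and every channel $B$ satisfy
$$\phi(U^{A,s},B)\le\phi(U',B)+C_A\big(R-\phi(U',A)\big)+o(1). \tag{10}$$

*Proof:* By (9), $F(A)=\int_0^1\phi(U^{A,s},A)\,ds$, and this is at most $R+o(1)$. The integrand is nondecreasing in $s$, and is at least $R-o(1)$ for each $s\in(0,1)$. Fatou's lemma gives the two limits.

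Let $\eta$ be the largest total variation distance between two rows of $A$. Since $A$ is overlapping, $\eta<1$. A channel contracts relative entropy by at least this factor [15]. So with $U=U^{A,s}$ and $Y$ the output of $A$, we have $I(U;Y|U')\le\eta I(U;X|U')$. Hence
$$\phi(U,B)-\phi(U',B)\le I(U;X|U')\le\frac{\phi(U,A)-\phi(U',A)}{1-\eta},$$
which gives (10). ∎

### B. Necessity of the Matching Condition

If $\overline R_m=\underline R_m$, then clearly $R_m=\underline R_m$. Conversely, suppose that $R_m=\underline R_m=R$, and let $A$ be an overlapping maximizer. If $R=0$, Proposition 2 gives $\overline R_m=0$. So let $R>0$.

Call $W$ *admissible* if $e(W)<E$ or $e(W)=0$. Admissible channels are dense in $\mathcal W_1(E)$. By Section II-B and the law of large numbers, there is a sequence of codes of rate at most $R+o(1)$ with distortion at most $D+o(1)$ on each admissible memoryless channel.

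Fix an admissible $W$. For $0<t<1$, the channel $W_t=(1-t)A+tW$ is admissible and is degraded from $(A,W)_t$. Put $U_t=U[(A,W)_t]$. Then $U_t\preceq U^{A,t}$, and
$$d^*(U_t,W_t)\le D+o(1),\qquad d^*(U_t,A)\le D+t\,d_{\max}+o(1). \tag{11}$$
Since $t$ may be arbitrarily small, the hypothesis of Lemma 9 holds. Pass to a subsequence along which $U^{A,1/2}$ has a limit $U_\infty$. This limit does not depend on $W$, and $\phi(U_\infty,A)=R$.

*Distortion.* The function $R_{WZ}(\cdot|A)$ is strictly decreasing where it is positive, so $d^*(U_\infty,A)\ge D$. By (11) and concavity,
$$D\ge d^*(U_\infty,W_{1/2})\ge\tfrac12D+\tfrac12d^*(U_\infty,W).$$
Thus $d^*(U_\infty,W)\le D$.

*Rate.* Fix $t\le\frac12$ and put $\epsilon(t)=R-R_{WZ}(D+td_{\max}|A)$. For $0<u\le t$, (11) and $U_u\preceq U^{A,1/2}$ give
$$R-\epsilon(t)-o(1)\le\phi(U_u,A)\le R+o(1).$$
By (10), $\phi(U_u,W)\ge\phi(U_\infty,W)-C_A\epsilon(t)-o(1)$. With $B=W$, the left side of (9) is at most $o(1)$, because $F(A)\to R$. Fatou's lemma therefore yields
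$$0\ge t\,\big[\phi(U_\infty,W)-C_A\epsilon(t)-R\big].$$
Dividing by $t$ and letting $t\to0$, we obtain $\phi(U_\infty,W)\le R$.

By continuity, both bounds hold on all of $\mathcal W_1(E)$. Consider the test channels obtained by mapping $U_\infty$ randomly into $\mathcal U$. The closure of this set is compact and convex. All its members have $\phi(V,W)\le R$ for every $W\in\mathcal W_1(E)$, and for each such $W$ some member has $d(V,W)\le D$. Since $d(V,W)$ is bilinear, the minimax theorem gives a member of $\mathcal V(E,D)$. Hence $\overline R_m\le R$. ∎

### C. Proof of Proposition 5

Put $\alpha=2E\in(0,1)$ and $R=R_{WZ}(D|W_1)$. Suppose that codes of rate $R+o(1)$ reach distortion $D+o(1)$ on both channels. Both channels are overlapping, so Lemma 9 applies to each.

Let $s=1-\alpha$. The channel $W_1$ is degraded from $(W_2,\mathrm{id})_s$: output $0$ exactly when the source letter is revealed and equals $0$. By symmetry, $W_2$ is degraded from $(W_1,\mathrm{id})_s$. So $U=U^{W_1,s}$ satisfies $d^*(U,W_i)\le D+o(1)$ for $i=1,2$, and $\phi(U,W_1)\to R$. Applying (10) with $U'=U[W_1]$ gives
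$$\phi(U,W_2)\le\phi(U[W_1],W_2)+o(1)\le\phi(U^{W_2,s},W_2)+o(1)=R+o(1).$$
A limit $U_\infty$ is therefore optimal in the Wyner–Ziv problems of both channels.

Under $W_1$, the output $0$ determines $X$. The output $1$ has probability $(1+\alpha)/2$ and leaves $\Pr\{X=0\}=\alpha/(1+\alpha)$. The Wyner–Ziv problem is thus the ordinary rate-distortion problem for this Bernoulli source, at distortion $\delta=2D/(1+\alpha)<\alpha/(1+\alpha)$. In particular $R>0$. By strict concavity of the binary entropy, an optimal description has posterior $\delta$ or $1-\delta$ almost surely.

Let $\Lambda$ be the log-likelihood ratio of $U_\infty$ for $X=0$ against $X=1$, and put $z=\ln\frac{1-\delta}\delta$. Optimality for $W_1$ gives $\Lambda\in\{-\ln\alpha\pm z\}$, and both values occur because $R>0$. Optimality for $W_2$ gives $\Lambda\in\{\ln\alpha\pm z\}$. These two-point sets have different midpoints, a contradiction. ∎

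## VII. Conclusion

For finite-alphabet i.i.d. sources and the maximum distortion constraint, the worst-case price of not knowing the channel is a factor $(\frac12+o(1))\ln^2(1/r)$ as the normalized known-channel rate $r$ tends to zero. The same law holds for a positive average constraint when $d_{\max}\le2D$. One test channel cannot achieve this rate, and no fixed number of decoders can prove it necessary. The price for particular distortion measures, such as Hamming distortion with an arbitrary source, remains to be determined.

## Appendix

### A. A Guessing Lemma

**Lemma 10.** Let $S,Z_1,\dots,Z_n$ be independent, and let each $Z_i$ be a tuple of independent uniform $\kappa$-bit strings. Suppose that for each $i$, a function of $(M,S)$ selects one string of $Z_i$ and guesses its value. If the average probability of success is $\pi$, then $I(M;Z^n|S)\ge n(\pi\kappa-1)$.

*Proof:* Let $\pi_i$ be the probability of success at position $i$. Conditioning on the indicator of success gives $H(Z_i|M,S)\le1+H(Z_i)-\pi_i\kappa$. Sum over $i$. ∎

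### B. Proof of Proposition 2

Put $R=rH(X)$ and $a=r^{-1/2}$. The minimax argument for (5), with $\tau=T=D$, gives a test channel with $\phi\le(1+a)R$ and $d\le(1+1/a)D$ on $\mathcal W_1(E)$. Mix it with a zero-distortion test channel of weight $1/(1+a)$. The mixture lies in $\mathcal V(E,D)$ and has
$$\phi\le aR+\frac{H(X)}{1+a}\le2\sqrt r\,H(X).$$

For the example, let $q=\max\{4,\lceil\sqrt{2/r}\,\rceil\}$, $\alpha=1/q$ and $s=12$. Let $X=(B,K)$ be uniform, where $B$ has $s$ bits and $K$ has $qs$ bits.

A side-information letter states a value for $B$ or a value for $K$. Its distortion $e$ is $0$ for a right $K$, $1$ for a right $B$, and a large constant $e_{\max}$ for a wrong value. A reproduction letter guesses either $(B,K)$ or $K$ alone. Its distortion $d$ is $0$ for a right pair, $1$ for a right $K$ alone, and $1+\alpha$ for a wrong guess. Put $E=1-\alpha$ and $D=1$.

Consider a channel in $\mathcal W_1(E)$ that never states a wrong value. It reveals $K$ with some probability $p\ge\alpha$. Conveying $B$ with probability $\alpha/p$ takes rate at most $\alpha s$, and gives distortion at most $(1-p)(1+\alpha)+p-\alpha\le1$. As $e_{\max}\to\infty$, the compact sets $\mathcal W_1(E)$ decrease to the set of these channels. By continuity, for large $e_{\max}$,
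$$\underline R_m\le2\alpha s\le2\alpha^2H(X)\le rH(X).$$

Let $V$ attain $\overline R_m$. Let $u$ be its probability of producing the right pair when $K$ is revealed, and $v$ its probability of any right guess when $B$ is revealed. Consider the channel that reveals $K$ with probability $\alpha$ and $B$ otherwise, independently of $X$. On this channel,
$$1\ge\alpha(1-u)+(1-\alpha^2)(1-v),$$
so $u+qv\ge1-\alpha\ge\frac34$.

Apply Lemma 10 with $n=1$. The channel just considered gives $(1-\alpha)(vqs-1)\le\overline R_m$. The channel that always reveals $K$ gives $us-1\le\overline R_m$. Hence
$$9\le(u+qv)s\le\tfrac73\overline R_m+2 .$$
Therefore $\overline R_m\ge3=H(X)/(4(q+1))\ge\sqrt r\,H(X)/20$. ∎
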